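\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathrm{O}}
\newcommand{\sPR}{\mathscr{P}(\bR)}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\od}{\bar{\mathrm{d}}}
\newcommand{\wb}{w_\beta}
\newcommand{\owb}{\overline{w}_\beta}
\newcommand{\lb}{\ell_\beta}
\newcommand{\ks}{\mathrm{ks}}
\newcommand{\sn}{\bar s}
\newcommand{\eps}{\varepsilon}
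\newcommand{\EB}{\mathrm{EB}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}

\title{Distributional Policy Evaluation in Time Nearly Linear\\ in the Optimal Number of Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to approximate the return distributions of a finite Markov decision process (MDP) whose rewards are given by their distribution functions and may be continuous, unbounded and heavy-tailed. For rewards with a moment of order $\alpha>\beta$, Gerstenberg, Neininger and Spiegel reach accuracy $\eps$ in the $\beta$-Wasserstein distance in time $\cO(\eps^{-2h})$, where $h=\frac{1}{1\wedge\beta}\frac{\alpha}{\alpha-\beta}$. We give a deterministic algorithm with time $\cO(\eps^{-1/(1\wedge\beta)}\log(1/\eps))$. This exponent is optimal.

Our main result goes beyond the worst case. Let $N(\eps)$ be the smallest number of atoms of any $\eps$-approximation of the return distributions of the given MDP. A randomised algorithm, which does not know $N(\eps)$ and decides itself when to stop, finds an $\eps$-approximation in time $N(\eps)\log^{\cO(1)}(1/\eps)$. This holds for Wasserstein distances and for the $\lb$ distances, among them the Cram\'er distance. For continuous return distributions the same bound is attained in the Kolmogorov--Smirnov distance.
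\end{abstract}

\section{Introduction}

An agent following a fixed policy in a Markov decision process (MDP) collects a random discounted sum of rewards, the return. Distributional reinforcement learning is concerned with the whole law of this sum; see the monograph \citet{bdr}. When the MDP is known, the laws are usually approximated by \emph{distributional dynamic programming} (DDP), which alternates the distributional Bellman operator with a reduction to finitely many atoms. We ask how much time such an approximation has to cost.

For finitely supported rewards, updating $m$ atoms takes nearly linear time in $m$, and quantile dynamic programming reaches accuracy $\eps$ in the $1$-Wasserstein distance in time about $1/\eps$, see Chapter~5 of \citet{bdr}. More recently, \citet{rowland} calculated the categorical fixed point directly, and \citet{bgc} obtained an error of order $1/m$ from $m$ moments. Both papers treat bounded rewards. Arbitrary rewards, accessible through their cumulative distribution functions (CDFs), were treated by \citet{gns}, who use evenly spaced grids that grow with the iteration, as in \citet{dn} and \citet{kn}. Their Theorem~15 states that, for rewards with a finite moment of order $\alpha>\beta$, accuracy $\eps$ in the Wasserstein distance $\wb$ is reached in time
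\begin{equation}\label{eq:old}
\cO\big(\eps^{-2h}\big),\qquad h=\frac{1}{1\wedge\beta}\cdot\frac{\alpha}{\alpha-\beta}.
\end{equation}
We know of no better published bound for this class of MDPs. The factor $2$ is the price of convolving atom by atom, for which the fast Fourier transform (FFT) is the standard remedy, see \citet{rk}. The exponent $h$ comes from the size of the grid itself, and it diverges as $\alpha\downarrow\beta$.

We show that, up to logarithmic factors, \emph{calculating an approximation is no more expensive than writing down the shortest one}. The benchmark, introduced in Section~\ref{sec:size}, is the least number $N_\dd(\eps)$ of atoms with which the return distributions of the given MDP can be represented to accuracy $\eps$ in a metric $\dd$. In Section~\ref{sec:graded} we first replace \eqref{eq:old} by $\cO(\eps^{-1/(1\wedge\beta)}\log(1/\eps))$ with a simple deterministic algorithm. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:bdp}, gives a randomised algorithm with time $N_\dd(\eps)\log^{\cO(1)}(1/\eps)$ on each individual MDP, for $\dd=\wb$ and for the $L^\beta$ distances $\lb$ between CDFs. Section~\ref{sec:ks} treats the Kolmogorov--Smirnov distance $\ks$. The resulting worst-case exponents of $1/\eps$, all of them optimal, are as follows.
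\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
metric & assumption & \citet{gns} & this paper\\
\hline
$\wb$ & $\alpha>\beta$ & $2h$ & $1/(1\wedge\beta)$\\
$\lb$ & $\alpha>1/\beta$ & $2\alpha\beta^2/(\alpha\beta-1)$ & $1$\\
$\ks$ & $\alpha>0$, continuous returns & above $2/\varrho$ for $\varrho$-H\"older CDFs & $1$\\
\hline
\end{tabular}
\end{center}
The last two entries of the third column are what Theorem~14(b) and Corollary~21(a) of that paper yield. For Cauchy rewards and the Cram\'er distance $\ell_2$, for instance, the exponent drops from above $8$ to $1$.

Several ingredients are borrowed. The rate $1/N$ for $N$ atoms under a higher moment is classical in quantisation theory, see \citet{gl}, and FFT convolution on locally refined grids appears in \citet{hack}. Our randomised algorithm follows heavy dyadic cells from coarse to fine scales. This idea, and its comparison with the best sparse approximation in the earth mover distance, are taken from \citet{ip}. Masses are estimated by the count-min rule of \citet{cm}, with residues modulo random primes as hash values. The latter is a standard device for sparse convolution and for the heavy entries of a convolution, see \citet{bfn} and \citet{fjx}. What we add is a way to compress a convolution without forming it, although carries destroy the tree structure of the dyadic cells, together with computable error bounds in all the metrics above and a proof that the comparison with the best approximation survives the Bellman iteration.

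Throughout, the discount factor and the numbers of states and actions are regarded as constants. We have not optimised the powers of the logarithm, and we do not analyse floating point errors.

\subsection{Notations}

We denote by $\sPR$ the probability distributions on $\bR$, by $F_\mu$ the CDF of $\mu$, by $\cL(X)$ the law of $X$ and by $\delta_x$ the Dirac measure at $x$. The symbols $*,\vee,\wedge$ stand for convolution, maximum and minimum. A distribution \emph{has at most $N$ atoms} if it is concentrated on at most $N$ points. Let $\clip_W(x)=(-W)\vee(x\wedge W)$. To \emph{clip a distribution at $W$} is to take its image under this map. Time counts operations on real numbers, including rounding, elementary functions and the drawing of a uniform random integer.

\section{Distributional Bellman operator and analysis metrics}\label{sec:mdp}

Let $\cS$ and $\cA$ be the finite sets of states and actions and $\gamma\in(0,1)$ the discount factor. Write $q_{sa\sn}$ for the probability that in state $s$ the policy chooses $a$ and the next state is $\sn$. Only triples with $q_{sa\sn}>0$ are considered. Such a transition yields an independent copy of a reward $R_{sa\sn}$ with law $\mu_{sa\sn}$. We always assume, for some $\alpha\in(0,\infty)$:
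\begin{itemize}
\item[] (A1.P$\alpha$) \ $\bE|R_{sa\sn}|^\alpha<\infty$ for all triples;
\item[] (A2) \ each $F_{\mu_{sa\sn}}$ can be evaluated at any point in constant time;
\item[] (A3) \ the numbers $q_{sa\sn}$ are given.
\end{itemize}
This is the setting of \citet{gns}, except that we need no quantile functions.

Let $S^{(t)}$ and $R^{(t)}$ be the state and reward at time $t$, and let $\bP_s,\bE_s$ refer to $S^{(0)}=s$. Put $G_n=\sum_{t<n}\gamma^tR^{(t)}$ and $G^*=\lim_n G_n$. The functional $\|X\|=(\bE|X|^\alpha)^{1/(1\vee\alpha)}$ is subadditive and $\|\gamma X\|=\gamma^{1\wedge\alpha}\|X\|$. Hence the limit exists, and the $\alpha$-moments of $G^*$ and of all $G_n$ are uniformly bounded. The return distributions $\eta^*_s=\bP_s[G^*\in\cdot\,]$ form a fixed point $\eta^*\in\sPR^\cS$ of the distributional Bellman operator $\cT$, whose components are
\begin{equation}\label{eq:dbo}
\cT_s\eta=\sum\nolimits_{a,\sn}q_{sa\sn}\;\mu_{sa\sn}*\cL(\gamma Y_{\sn}),\qquad\cL(Y_{\sn})=\eta_{\sn}.
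\end{equation}

Errors are measured in the metrics\footnote{For $\beta\ge1$ the infimum in $\wb$ is attained by the quantile coupling. \citet{gns} write the quantile formula also for $\beta<1$, but the convexity used in their contraction argument then requires the infimum: for $\frac12(\delta_0+\delta_1)$ and $\frac12(\delta_2+\delta_1)$ the quantile formula gives $1>2^{\beta-1}$. We read \eqref{eq:old} accordingly.}
\[
\wb(\mu,\nu)=\inf_{\cL(X)=\mu,\ \cL(Y)=\nu}\big(\bE|X-Y|^\beta\big)^{\frac1{1\vee\beta}},\qquad
\lb(\mu,\nu)=\|F_\mu-F_\nu\|_{L^\beta(\bR)},\qquad \ks=\ell_\infty .
\]
We call $\dd$ \emph{admissible}, with exponents $c$ and $p$, in the following two cases:
\begin{align*}
\dd&=\wb, &&0<\beta<\alpha, &c&=1\wedge\beta, &p&=1\vee\beta;\\
\dd&=\lb, &&1\le\beta<\infty,\ \alpha\beta>1, &c&=1/\beta, &p&=1.
\end{align*}
Admissible metrics have the following standard properties, obtained from couplings for $\wb$ and from the CDFs for $\lb$.
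\begin{itemize}
\item[(M1)] $\dd^p$ is jointly convex. Convolving both arguments with one law does not increase $\dd$, and scaling both by $\gamma$ multiplies $\dd$ by $\gamma^c$.
\item[(M2)] If $|X-Y|\le\Delta$ almost surely, then $\dd(\cL(X),\cL(Y))\le\Delta^c$.
\item[(M3)] If $\mu$ lives on $[-W,W]$, then clipping $\nu$ at $W$ does not increase $\dd(\mu,\nu)$. This also holds for $\ks$.
\end{itemize}
Let $\od(\eta,\eta')=\max_s\dd(\eta_s,\eta'_s)$ and $g=\gamma^c$. By (M1), $\cT$ contracts $\od$ by the factor $g$. The triangle inequality therefore gives, for every sequence $(\eta^{(k)})$,
\begin{equation}\label{eq:ape}
\od(\eta^{(n)},\eta^*)\le g^n\,\od(\eta^{(0)},\eta^*)+\sum_{k=1}^ng^{n-k}\,\od(\eta^{(k)},\cT\eta^{(k-1)}),
\end{equation}
which is Proposition~7 of \citet{gns}. We always start from $\eta^{(0)}_s=\delta_0$. Then $\od(\eta^{(0)},\eta^*)$ is finite by the moment bound for $G^*$.

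\section{The optimal number of atoms}\label{sec:size}

\begin{definition}
$N_\dd(\eps)$ is the least $N$ for which there is $\nu\in\sPR^\cS$ with $\od(\nu,\eta^*)\le\eps$ such that every $\nu_s$ has at most $N$ atoms.
\end{definition}

An algorithm that lists the atoms of an $\eps$-approximation takes at least $N_\dd(\eps)$ steps, even if it was designed for this one MDP. We relate $N_\dd$ to the mass that $N$ intervals of radius $r$ must leave uncovered,
\[
\tau(\rho;N,r)=\inf_{A\subset\bR,\ 1\le|A|\le N}\rho\big(\{x:\dist(x,A)>r\}\big).
\]
This quantity is non-increasing in $N$ and in $r$. The next two statements are proved in Appendix~\ref{app:size}.

\begin{lemma}\label{lem:tau}
Let $\rho\in\sPR$, $N,K\in\bN$ and $r>0$, and let $\nu$ have at most $N$ atoms. Then
\begin{itemize}
\item[(a)] $\tau(\rho;NK,r)\le\tau(\rho;N,Kr)$,
\item[(b)] $\sum_{a,\sn}q_{sa\sn}\,\tau(\mu_{sa\sn};N,r)\le\tau(\eta^*_s;N,r)$ for every $s\in\cS$,
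\item[(c)] $\sum_{j\in\bZ}(2^jr)^\beta\,\tau(\rho;N,2^jr)\le(1-2^{-\beta})^{-1}\wb(\rho,\nu)^{1\vee\beta}$ for $\beta\in(0,\infty)$,
\item[(d)] $r^{1/\beta}\,\tau(\rho;N,r)\le(4N)^{1-1/\beta}\,\lb(\rho,\nu)$ for $\beta\in[1,\infty)$.
\end{itemize}
\end{lemma}

Part (b) will ensure that discretising the rewards is not much harder than discretising the returns.

\begin{proposition}\label{prop:size}
For admissible metrics, $N_{\wb}(\eps)=\cO(\eps^{-1/(1\wedge\beta)})$ and $N_{\lb}(\eps)=\cO(1/\eps)$ as $\eps\to0$. Both orders are exact if some $\mu_{sa\sn}$ has a non-zero absolutely continuous part.
\end{proposition}

\begin{example}
$N_\dd(\eps)$ can be far smaller. With a single state, rewards uniform on $\{0,1\}$ and $\gamma<1/2$, the law of $G_n$ has $2^n$ atoms and $w_1$-error $\cO(\gamma^n)$. So $N_{w_1}(\eps)=\cO(\eps^{-\log2/\log(1/\gamma)})$.
\end{example}

\section{Two DDP algorithms}

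\subsection{Graded dynamic programming (GDP)}\label{sec:graded}

Let $\dd=\wb$ be admissible and $\kappa=\alpha/\beta>1$. We replace addition by an operation whose precision decreases with the size of the summands. For $m\in\bN$ let $J\ge0$ be the least integer with $2^{J(\kappa-1)}\ge m$. Put
\[
I_j=(-2^j,2^j],\qquad m_j=\lceil m2^{-j(\kappa-1)}\rceil\qquad(0\le j\le J),\qquad I_{-1}=\emptyset .
\]
Divide $I_j$ into $2m_j$ left-open cells of equal length. For $x\in I_j$ let $[x]_j$ be that endpoint of its cell which is closer to $0$. Define $x\oplus_my=[x]_j+[y]_j$ with the least $j\le J$ such that $x,y\in I_j$, and $x\oplus_my=0$ if there is no such $j$.

\begin{definition}[GDP]
Fix $\theta\in(\gamma^c,1)$ and let $M(n)=\lceil\theta^{-n/c}\rceil$. With $Y_{\sn}$ of law $\eta^{(n-1)}_{\sn}$ and independent of the rewards, set
\[
\eta^{(n)}_s=\sum\nolimits_{a,\sn}q_{sa\sn}\,\cL\big(R_{sa\sn}\oplus_{M(n)}\gamma Y_{\sn}\big).
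\]
\end{definition}

\begin{theorem}\label{thm:graded}
GDP satisfies $\owb(\eta^{(n)},\eta^*)=\cO(\theta^n)$. Each $\eta^{(n)}_s$ has $\cO(\theta^{-n/c})$ atoms, and $\eta^{(1)},\dots,\eta^{(n)}$ can be calculated in time $\cO(n\theta^{-n/c})$. In particular, accuracy $\eps$ is reached deterministically in time
\[
\cO\big(\eps^{-1/(1\wedge\beta)}\log(1/\eps)\big).
\]
\end{theorem}

\begin{proof}
Let $z=1\vee|x|\vee|y|$. If $x\oplus_my$ uses the index $j$, then $2^j\le2z$ and the cells have length at most $2^{j\kappa}/m$. If no index is available, then $z^{\kappa-1}\ge m$. In both cases
\[
|x\oplus_my|\le|x|+|y|,\qquad|x\oplus_my-(x+y)|\le2^{\kappa+1}z^\kappa/m .
\]
Let $a_n$ be the maximum over $s$ of $\|Y\|$ for $Y$ of law $\eta^{(n)}_s$. The first inequality gives $a_n\le\max\|R_{sa\sn}\|+\gamma^{1\wedge\alpha}a_{n-1}$, so $(a_n)$ is bounded. Since $\kappa\beta=\alpha$, the second one gives
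\[
\owb(\eta^{(n)},\cT\eta^{(n-1)})=\cO\big(M(n)^{-\beta/p}\big)=\cO(\theta^n).
\]
The error bound now follows from \eqref{eq:ape} and $\theta>g$.

Let $m=M(n)$, so that $J=\cO(\log m)$ and $\sum_jm_j=\cO(m)$. For independent $X,Y$, the part of $\cL(X\oplus_mY)$ with index $j$ is a difference of two convolutions:
\[
\bP\big[[X]_j\in\cdot\,,X\in I_j\big]*\bP\big[[Y]_j\in\cdot\,,Y\in I_j\big]-\bP\big[[X]_j\in\cdot\,,X\in I_{j-1}\big]*\bP\big[[Y]_j\in\cdot\,,Y\in I_{j-1}\big].
\]
It has at most $4m_j+1$ atoms. The remaining mass sits at $0$, so there are $\cO(m)$ atoms altogether. The four factors are vectors of length $2m_j+1$. They are obtained from $\cO(m_j)$ evaluations of a reward CDF and one pass through the $\cO(m)$ atoms of the previous iterate. With the FFT, step $n$ costs $\cO(mJ+\sum_jm_j\log m)=\cO(m\log m)$. Summing over the steps and taking $n=\log\eps/\log\theta+\cO(1)$ completes the proof.
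\end{proof}

The grids of GDP are fixed in advance. They cannot profit from a small $N_\dd(\eps)$. They are also too coarse for $\lb$ with $\beta>1$, where an atom of constant mass must be located to within order $\eps^\beta$. We therefore turn to adaptive supports.

\subsection{Compressing a convolution}\label{sec:compress}

Let $L\in\bN$, $m\in4\bN$, $\Delta>0$ and $x_0\in\Delta\bZ$. We want to approximate
\[
\rho=\cL\big(x_0+\Delta(X+Y)\big),\qquad X,Y\in\{0,\dots,2^L-1\},
\]
in time nearly linear in $m$ and polynomial in $L$. The input is of one of two types.
\begin{itemize}
\item[(I)] $Y=0$, and the CDF of $X$ can be evaluated in constant time.
\item[(II)] $\cL(X,Y)$ is given as a mixture of at most $|\cS||\cA|$ product laws, each factor having at most $2mL+1$ atoms.
\end{itemize}
For $0\le j\le L$ let $Z_j=\lfloor X/2^j\rfloor+\lfloor Y/2^j\rfloor$. Then $Z_L=0$ and $Z_0=X+Y$, and the path $Z_L,\dots,Z_0$ makes steps $i\mapsto2i+b$ with $b\in\{0,1,2\}$, where $b$ is a sum of two binary digits. Every path with such steps satisfies
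\begin{equation}\label{eq:nest}
2^kZ_k\le2^jZ_j<2^k(Z_k+2)\qquad(j\le k).
\end{equation}
Thus a value at level $j$ has at most two possible ancestors at each higher level. For $1\le j\le L$ put
\[
f_j(i,b)=\bP[Z_j=i,\ Z_{j-1}=2i+b],\qquad f_j(i)=\bP[Z_j=i],\qquad u_j=\min_{|H|\le m}\bP[Z_j\notin H].
\]
The following form of the count-min estimate is proved in Appendix~\ref{app:hash}.

\begin{lemma}\label{lem:hash}
Let $\zeta\in(0,1)$, $1\le j\le L$, and let $C$ be a set of at most $3m$ integers in $[0,2^{L+1})$. In time $\cO(mL\log(mL)\log(m/\zeta))$ one can calculate numbers $\tilde f_j(i,b)\ge f_j(i,b)$ for $i\in C$, $b\in\{0,1,2\}$, such that with probability at least $1-\zeta$
\begin{equation}\label{eq:success}
\tilde f_j(i):=\sum\nolimits_b\tilde f_j(i,b)\le f_j(i)+u_j/m\qquad\text{for all }i\in C.
\end{equation}
For inputs of type (I), \eqref{eq:success} holds surely.
\end{lemma}

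\begin{definition}[Compression]\label{def:compress}
Given $\zeta\in(0,1)$, set $C_L=\{0\}$ and do the following for $j=L,\dots,1$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:hash} to $C_j$, with fresh randomness and failure probability $\zeta/L$.
\item Let $H_j$ consist of $m\wedge|C_j|$ elements of $C_j$ with the largest values $\tilde f_j(i)$. Let $\vartheta_j$ be the maximum of $\tilde f_j$ on $C_j\setminus H_j$, with $\max\emptyset=0$.
\item Put $C_{j-1}=\{2i+b:i\in H_j,\ b\in\{0,1,2\}\}$.
\end{enumerate}
Let $\hat Z_L=0,\hat Z_{L-1},\dots,\hat Z_0$ be the following Markov chain. If $\hat Z_j=i\in H_j$ and $\tilde f_j(i)>0$, it moves to $2i+b$ with probability $\tilde f_j(i,b)/\tilde f_j(i)$. Otherwise it moves to $2i$. The output consists of $\hat\rho=\cL(x_0+\Delta\hat Z_0)$ and the numbers $\sigma_j=\vartheta_j+\dots+\vartheta_L$.
\end{definition}

The compression \emph{succeeds} if \eqref{eq:success} holds at all levels, which has probability at least $1-\zeta$. Each step of the chain adds at most $2m$ atoms. So $\hat\rho$ has at most $2mL+1$ atoms and can be calculated by propagating their masses. The total time is
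\begin{equation}\label{eq:ctime}
\cO\big(mL^2\log(mL)\log(mL/\zeta)\big).
\end{equation}
From the output we also calculate the \emph{error bound}
\[
\EB=\sum_{j=1}^L\omega(r_j)\,\sigma_j,\qquad r_j=2^{j+1}\Delta,\qquad
\omega(r)=\begin{cases}4mr^\beta,&\dd=\wb,\\ 4(mr)^{1/\beta},&\dd=\lb.\end{cases}
\]

\begin{proposition}\label{prop:compress}
If the compression succeeds, then
\begin{itemize}
\item[(a)] $\dd(\hat\rho,\rho)^p\le\EB$ for admissible $\dd$, and $\ks(\hat\rho,\rho)\le4\sum_j\sigma_j$,
\item[(b)] $\vartheta_j\le\frac5m\,\tau(\rho;m/4,r_j/4)$ for $1\le j\le L$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Suppose that $Z_j\notin H_j$ and let $k\ge j$ be the highest level with $Z_k\notin H_k$. Then $k<L$ and $Z_{k+1}\in H_{k+1}$, so $Z_k\in C_k\setminus H_k$. This set has at most $2m$ elements, each of probability at most $\vartheta_k$. By \eqref{eq:nest}, at most two of them are compatible with a prescribed value of $Z_j$. Summing over $k$ gives
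\[
u_j\le\bP[Z_j\notin H_j]\le2m\sigma_j,\qquad f_j(i)\le2\sigma_j\quad(i\notin H_j).
\]
Let $D_j(i)=\tilde f_j(i)-f_j(i)$ for $i\in H_j$ and $D_j(i)=f_j(i)$ otherwise. Together with \eqref{eq:success} we obtain
\begin{equation}\label{eq:D}
\max\nolimits_iD_j(i)\le2\sigma_j,\qquad\sum\nolimits_iD_j(i)\le4m\sigma_j .
\end{equation}

Let $(Z'_j)$ be the Markov chain with $Z'_L=0$ and transition probabilities $f_j(i,b)/f_j(i)$. By induction $Z'_j$ has the law of $Z_j$. Couple $Z'$ and $\hat Z$ by using a maximal coupling of their steps for as long as they agree. We claim that they first separate on leaving the value $i$ at level $j$ with probability at most $D_j(i)$. This is clear if $i\notin H_j$ or $f_j(i)=0$. Otherwise
\[
\frac{\tilde f_j(i,b)}{\tilde f_j(i)}\ge\frac{f_j(i)}{\tilde f_j(i)}\cdot\frac{f_j(i,b)}{f_j(i)}\qquad\text{for all }b,
\]
so the probability is at most $f_j(i)\big(1-f_j(i)/\tilde f_j(i)\big)\le D_j(i)$.

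After such a separation, \eqref{eq:nest} places both $x_0+\Delta Z'_0$ and $x_0+\Delta\hat Z_0$ in the interval $I_{j,i}=x_0+2^j\Delta\,[i,i+2)$, which has length $r_j$. Hence
\[
\wb(\hat\rho,\rho)^{1\vee\beta}\le\sum_jr_j^\beta\sum_iD_j(i),\qquad
|F_{\hat\rho}-F_\rho|\le\sum_j\varphi_j,\quad\text{where }\varphi_j=\sum_iD_j(i)1_{I_{j,i}}.
\]
Every point lies in two intervals of level $j$. So \eqref{eq:D} gives $\|\varphi_j\|_{L^\infty}\le4\sigma_j$ and $\|\varphi_j\|_{L^1}\le4m\sigma_jr_j$, and therefore $\|\varphi_j\|_{L^\beta}\le4\sigma_j(mr_j)^{1/\beta}$. All assertions of (a) follow.

(b) Take $m/4$ closed intervals of radius $r_j/4$ and let $t$ be the $\rho$-mass outside them. Each interval confines $Z_0$ to an interval of length $2^j$, and hence, by \eqref{eq:nest}, confines $Z_j$ to three values. So there is a set $H$ with $|H|\le3m/4$ and $\bP[Z_j\notin H]\le t$. In particular $u_j\le t$. If $\vartheta_j>0$, there are $m+1$ elements of $C_j$ with $\tilde f_j(i)\ge\vartheta_j$. More than $m/4$ of them lie outside $H$, so one of them has $f_j(i)\le4t/m$. Now \eqref{eq:success} gives $\vartheta_j\le5t/m$. Take the infimum over the intervals.
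\end{proof}

The function $\omega$ is homogeneous of degree $cp$. Exchanging the sums in $\EB$ and using (b), we find for a successful compression
\begin{equation}\label{eq:psi}
\EB\le\Psi_4(\rho),\qquad\text{where}\quad\Psi_v(\rho)=\frac{5}{(1-2^{-cp})\,m}\sum_{j=1}^L\omega(r_j)\,\tau(\rho;m/4,r_j/v).
\end{equation}
Note that $\Psi_4\le\Psi_8$. An error within a large constant factor of the best $N$-atom error could destroy the contraction property of $\cT$. The next lemma shows that a moderate surplus of atoms makes this factor as small as we like.

\begin{lemma}\label{lem:gain}
Let $\lambda\in(0,1)$. There is $K\in\bN$, with $K=\cO(1)$ for $\dd=\wb$ and $K=\cO(L)$ for $\dd=\lb$, such that
\[
\Psi_8(\rho)\le\lambda^p\,\dd(\rho,\nu)^p
\]
whenever $\rho\in\sPR$, $\nu$ has at most $N$ atoms and $m\ge4NK$. The constants depend only on $\beta$ and $\lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tau}(a), $\tau(\rho;m/4,r_j/8)\le\tau(\rho;N,Kr_j/8)$. For $\wb$, Lemma~\ref{lem:tau}(c) then gives
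\[
\Psi_8(\rho)\le20\,(1-2^{-\beta})^{-2}(8/K)^\beta\,\wb(\rho,\nu)^p .
\]
For $\lb$, Lemma~\ref{lem:tau}(d) gives for each of the $L$ levels
\[
\frac{\omega(r_j)}m\,\tau(\rho;N,Kr_j/8)\le4\Big(\frac{4N}m\Big)^{1-1/\beta}\Big(\frac8K\Big)^{1/\beta}\lb(\rho,\nu)\le\frac{32}K\,\lb(\rho,\nu).
\]
In both cases a $K$ of the stated order suffices.
\end{proof}

\subsection{Compressed dynamic programming (CoDP)}\label{sec:bdp}

Let $W$ and $1/\Delta$ be positive integers. Put $V=W\lceil1/(1-\gamma)\rceil$, so that $W+\gamma V\le V$, and let $L$ be the least integer with $2^L>2V/\Delta$. Let
\[
\mu'_{sa\sn}=\cL\big(\Delta\lceil\clip_W(R_{sa\sn})/\Delta\rceil\big).
\]
The CDF of this law agrees with that of $\mu_{sa\sn}$ on $\Delta\bZ\cap[-W,W)$. So it is an input of type (I), with $x_0=-V$. Write $[x]$ for $x$ rounded towards zero to a point of $\Delta\bZ$.

\begin{definition}[Pass]\label{def:pass}
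A \emph{pass} with parameters $W,\Delta,n,m$ and $\eps\in(0,1)$ consists of the following steps, where all compressions use $\zeta=\eps/(|\cS|nm)$.
\begin{enumerate}
\item Compress each $\mu'_{sa\sn}$ and clip the result at $W$. This gives $\hat\mu_{sa\sn}$ and an error bound $\EB_{sa\sn}$.
\item For $k=1,\dots,n$ and $s\in\cS$, with $Y_{\sn}$ of law $\eta^{(k-1)}_{\sn}$, compress
\[
\rho^{(k)}_s=\sum\nolimits_{a,\sn}q_{sa\sn}\;\hat\mu_{sa\sn}*\cL([\gamma Y_{\sn}])
\]
and clip the result at $V$. This gives $\eta^{(k)}_s$ and an error bound $\EB^{(k)}_s$.
\end{enumerate}
\end{definition}

By induction, $\rho^{(k)}_s$ lives on $[-V,V]$ and is an input of type (II) with $x_0=-2V$. It is never calculated explicitly. We collect the error bounds of a pass in
\[
e_0=\max_s\Big(\sum\nolimits_{a,\sn}q_{sa\sn}\EB_{sa\sn}\Big)^{1/p},\qquad e_k=\max_s\big(\EB^{(k)}_s\big)^{1/p}\quad(1\le k\le n).
\]

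\begin{definition}[CoDP]
Let $\dd$ be admissible and $\eps\in(0,1)$. Put $\bar g=(1+g)/2$. Put $\chi=(\alpha-\beta)/p$ for $\dd=\wb$ and $\chi=\alpha-1/\beta$ for $\dd=\lb$, and choose
\[
W=\lceil\eps^{-2/\chi}\rceil,\qquad1/\Delta=\lceil\eps^{-2/c}\rceil,\qquad n=\lceil2\log\eps/\log\bar g\rceil .
\]
Run passes with $m=4,8,16,\dots$ and return $\eta^{(n)}$ from the first pass for which
\begin{equation}\label{eq:stop}
\sum_{k=1}^ng^{n-k}(e_0+e_k)\le\eps/2 .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Assume (A1.P$\alpha$), (A2) and (A3), and let $\dd$ be admissible. For all sufficiently small $\eps$, with probability at least $1-\eps$, CoDP returns $\hat\eta$ with $\od(\hat\eta,\eta^*)\le\eps$ in time
\[
\cO\big(N_\dd(\eps)\log^5(1/\eps)\big)\quad\text{if }\dd=\wb,\qquad\qquad
\cO\big(N_\dd(\eps)\log^6(1/\eps)\big)\quad\text{if }\dd=\lb .
\]
The constants depend only on $\alpha,\beta,\gamma,|\cS|,|\cA|$. The threshold for $\eps$ depends in addition only on $\max\bE|R_{sa\sn}|^\alpha$.
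\end{theorem}

\begin{proof}
A pass contains $|\cS|n$ compressions of type (II), so one of them fails with probability at most $\eps/m$. Hence all compressions in all passes succeed with probability at least $1-\eps$, and we argue on this event.

\emph{Discretisation.} Clipping a reward $R$ at $W$ changes its law by $\cO(W^{-\chi})$ in $\dd$. Indeed, the change in $\wb^p$ is at most $W^{\beta-\alpha}\bE|R|^\alpha$, and the change in $\lb^\beta$ is at most $2\int_W^\infty(x^{-\alpha}\bE|R|^\alpha)^\beta\,dx$. By (M2),
\[
\eps':=\max\dd(\mu'_{sa\sn},\mu_{sa\sn})+\Delta^c=\cO(\eps^2).
\]
Write $d_k=\od(\eta^{(k)},\eta^*)$. For small $\eps$ we have
\begin{equation}\label{eq:small}
\eps'\le(1-g)\eps/4,\qquad\bar g^{\,n}d_0\le\eps/4 .
\end{equation}

\emph{The output is accurate.} Proposition~\ref{prop:compress}(a) and (M1)--(M3) give
\begin{equation}\label{eq:step}
\od(\rho^{(k)},\cT\eta^{(k-1)})\le e_0+\eps',\qquad\od(\eta^{(k)},\rho^{(k)})\le e_k .
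\end{equation}
If \eqref{eq:stop} holds, then \eqref{eq:ape} and \eqref{eq:small} yield $d_n\le\eps/4+\eps/4+\eps/2$.

\emph{The algorithm stops early.} Let $N=N_\dd(\eps)$ and let $\nu$ have at most $N$ atoms per component and satisfy $\od(\nu,\eta^*)\le\eps$. Take $K$ from Lemma~\ref{lem:gain} for $\lambda=(1-g)/16$. We show that every pass with $m\ge4NK$ satisfies \eqref{eq:stop}.

If $|R-x|\le r_j/8$, then the clipped and rounded reward lies within $r_j/8+\Delta/2\le r_j/4$ of $\clip_W(x)+\Delta/2$. Hence $\Psi_4(\mu'_{sa\sn})\le\Psi_8(\mu_{sa\sn})$. By \eqref{eq:psi}, Lemma~\ref{lem:tau}(b) and Lemma~\ref{lem:gain},
\[
e_0^p\le\max_s\sum\nolimits_{a,\sn}q_{sa\sn}\Psi_8(\mu_{sa\sn})\le\max_s\Psi_8(\eta^*_s)\le(\lambda\eps)^p .
\]
Next, compare $\rho^{(k)}$ with the same $\nu$. By \eqref{eq:psi}, Lemma~\ref{lem:gain} and \eqref{eq:step},
\[
e_k\le\lambda\,\od(\rho^{(k)},\nu)\le\lambda(e_0+\eps'+gd_{k-1}+\eps)\le\lambda(3\eps+d_{k-1}).
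\]
Inserting both bounds into \eqref{eq:step} gives
\[
d_k\le(g+\lambda)d_{k-1}+4\lambda\eps+\eps'\le\bar g\,d_{k-1}+(1-\bar g)\eps .
\]
Thus $d_k\le\eps+\bar g^{\,k}d_0$, and so $e_0+e_k\le\lambda(5\eps+\bar g^{\,k-1}d_0)$. The left side of \eqref{eq:stop} is therefore at most
\[
\frac{5\lambda\eps}{1-g}+\frac{\lambda\,\bar g^{\,n}d_0}{\bar g-g}\le\frac{5\eps}{16}+\frac\eps{32}<\frac\eps2 .
\]
Consequently the last pass has $m\le8NK$.

\emph{Time.} Let $\Lambda=\log(1/\eps)$. Then $L$ and $n$ are $\cO(\Lambda)$. Once $m\ge2^{L+1}$, no candidate is discarded and all error bounds vanish, so $\log m=\cO(\Lambda)$ in every pass. By \eqref{eq:ctime} a pass costs $\cO(m\Lambda^5)$. Since $m$ doubles, the total is $\cO(NK\Lambda^5)$, and Lemma~\ref{lem:gain} bounds $K$.
\end{proof}

Together with Proposition~\ref{prop:size}, Theorem~\ref{thm:main} gives time $\cO(\eps^{-1}\log^6(1/\eps))$ for every admissible $\lb$.

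\section{Kolmogorov--Smirnov distance}\label{sec:ks}

The operator $\cT$ is in general no strict contraction for $\ks$. \citet{gns} deduce bounds in this distance from Wasserstein bounds under a H\"older condition, which costs a power of $\eps$. For our passes, refining the lattice increases the time only through $L$, and so this loss can be avoided. Moreover, H\"older continuity need not be assumed. The following lemma is proved in Appendix~\ref{app:holder}; the corresponding fact for self-similar measures is well known, see \citet{fl}.

\begin{lemma}\label{lem:holder}
Assume (A1.P$\alpha$) for some $\alpha>0$. If all $F_{\eta^*_s}$ are continuous, then they are H\"older continuous with some exponent $\varrho>0$.
\end{lemma}

\begin{theorem}\label{thm:ks}
Assume (A1.P$\alpha$) for some $\alpha>0$, (A2) and (A3). Run one pass with
\[
n=\lceil\log^{9/8}(1/\eps)\rceil,\qquad W=1/\Delta=2^n,\qquad m=4\lceil40nL^2/\eps\rceil .
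\]
It takes time $\cO(\eps^{-1}\log^9(1/\eps))$. For all sufficiently small $\eps$, the following holds with probability at least $1-\eps$.
\begin{itemize}
\item[(a)] Let $y=2n2^{-n}+\gamma^{n/2}$, which tends to $0$ faster than any power of $\eps$. For all $s$ and $x$,
\[
F_{\eta^*_s}(x-y)-\eps/2\le F_{\eta^{(n)}_s}(x)\le F_{\eta^*_s}(x+y)+\eps/2 .
\]
\item[(b)] If all $F_{\eta^*_s}$ are continuous, then $\overline{\ks}(\eta^{(n)},\eta^*)\le\eps$, and the time is $\cO(N_{\ks}(\eps)\log^9(1/\eps))$.
\end{itemize}
\end{theorem}

\begin{proof}
Here $L$, $\log m$ and $\log(1/\zeta)$ are $\cO(n)$. By \eqref{eq:ctime} the time is $\cO(mn^5)=\cO(n^8/\eps)$, as claimed. Suppose that all compressions succeed. Proposition~\ref{prop:compress} gives $\vartheta_j\le5/m$, so each of them has $\ks$-error at most $20L^2/m\le\eps/(8n)$.

(a) Call $\mu$ and $\nu$ \emph{$(r,u)$-close} if $F_\mu(x)\le F_\nu(x+r)+u$ and $F_\nu(x)\le F_\mu(x+r)+u$ for all $x$. This holds if there is a coupling with $\bP[|X-Y|>r]\le u$. The parameters add up along chains of distributions. Closeness is preserved by mixing, by convolution with a common law and by scaling with $\gamma$, hence by $\cT$.

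Let $t=\max\bP[|R_{sa\sn}|>W]=\cO(2^{-n\alpha})$. A step of the pass involves two roundings, the clipping of the reward and two compressions. So $\eta^{(k)}$ and $\cT\eta^{(k-1)}$ are componentwise $(2\Delta,\,t+\eps/(4n))$-close. Since the $n$-th iterate of $\cT$ maps $\eta^{(0)}$ to the laws of $G_n$, the distributions $\eta^{(n)}_s$ and $\bP_s[G_n\in\cdot\,]$ are $(2n\Delta,\,nt+\eps/4)$-close. Finally, Markov's inequality gives $\bP_s[|G^*-G_n|>\gamma^{n/2}]=\cO(\gamma^{n\alpha/2})$. Both this term and $nt$ are $o(\eps)$, which proves (a).

(b) By (a) and Lemma~\ref{lem:holder} the error is at most $\eps/2+\cO(y^\varrho)\le\eps$. A law with at most $N$ atoms has a jump of size at least $1/N$, so its $\ks$-distance from any continuous law is at least $1/(2N)$. Hence $N_{\ks}(\eps)\ge1/(2\eps)$.
\end{proof}

The parameters in Theorem~\ref{thm:ks} use neither $\alpha$ nor $\varrho$.

\appendix
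\section{Appendix}

\subsection{Proofs of Lemma~\ref{lem:tau} and Proposition~\ref{prop:size}}\label{app:size}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
(a) An interval of radius $Kr$ is a union of $K$ intervals of radius $r$.

(b) For $|A|\le N$, the fixed-point equation shows that the $\eta^*_s$-mass at distance more than $r$ from $A$ equals
\[
\sum\nolimits_{a,\sn}q_{sa\sn}\int\bP\big[\dist(R_{sa\sn},A-\gamma y)>r\big]\,\eta^*_{\sn}(dy).
\]
Each integrand is at least $\tau(\mu_{sa\sn};N,r)$.

(c) Let $X$ have law $\rho$ and let $U$ be its distance from the support of $\nu$. Then $\bE U^\beta\le\wb(\rho,\nu)^{1\vee\beta}$ and $\tau(\rho;N,2^jr)\le\bP[U>2^jr]$. It remains to note that $\sum_j(2^jr)^\beta1\{2^jr<U\}\le(1-2^{-\beta})^{-1}U^\beta$.

(d) The support of $\nu$ cuts $\bR$ into at most $N+1$ open intervals, and $F_\nu$ is constant on each. Let $t_i$ be the $\rho$-mass of those points of the $i$-th interval that are at distance more than $r$ from the support. Suppose that this interval is a bounded one, $(x,x')$, and that $t_i>0$. Then $x'-x>2r$, and $F_\rho(x'-v)-F_\rho(x+v)\ge t_i$ for $0<v<r$. Therefore
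\[
|F_\rho-F_\nu|^\beta(x+v)+|F_\rho-F_\nu|^\beta(x'-v)\ge2^{1-\beta}t_i^\beta ,
\]
and the interval contributes at least $2^{1-\beta}rt_i^\beta$ to $\lb(\rho,\nu)^\beta$. The same holds for an unbounded interval, because there $|F_\rho-F_\nu|\ge t_i$ within distance $r$ of the finite endpoint. By Jensen's inequality,
\[
\lb(\rho,\nu)^\beta\ge r\,(2N+2)^{1-\beta}\Big(\sum\nolimits_it_i\Big)^\beta\ge r\,(4N)^{1-\beta}\,\tau(\rho;N,r)^\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
The upper bound for $\wb$ is contained in Theorem~\ref{thm:graded}. For $\lb$, let $F=F_{\eta^*_s}$, choose $t\in(1/(\alpha\beta),1)$ and put $v_i=\frac12(i/K)^{1/(1-t)}$ for $0\le i\le K$. Round the values of $F$ below $1/2$ down to the next $v_i$ and the other values up to the next $1-v_i$. The right-continuous version $\hat F$ of the result is the CDF of a law with at most $2K$ atoms. The mean value theorem gives
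\[
|\hat F-F|=\cO\big(K^{-1}(F\wedge(1-F))^t\big)\quad\text{almost everywhere.}
\]
Since $F(x)\wedge(1-F(x))=\cO(|x|^{-\alpha})$ and $t\alpha\beta>1$, the $\lb$-error is $\cO(1/K)$.

If $\mu_{sa\sn}$ has a non-zero absolutely continuous part, it dominates a non-zero measure with a bounded density. By \eqref{eq:dbo}, so does $\eta^*_s$. Hence there is $\xi>0$ with $\tau(\eta^*_s;N,\xi/N)\ge\xi$ for all $N$. By Lemma~\ref{lem:tau}(c) and (d), every law with at most $N$ atoms has $\wb$-distance at least of order $N^{-(1\wedge\beta)}$ and $\lb$-distance at least of order $1/N$ from $\eta^*_s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

For type (I), each $f_j(i,b)$ is zero or a difference of two values of the CDF, and we take $\tilde f_j=f_j$.

Consider type (II). By Chebyshev's estimates there is an absolute constant $c_0>0$ such that $[Q,2Q]$ contains at least $c_0Q/\log_2Q$ primes for all $Q\ge2$. A non-zero integer of modulus below $2^{L+1}$ is divisible by at most $(L+1)/\log_2Q$ of them. Take $Q$ to be a sufficiently large constant multiple of $mL$, list these primes by a sieve, and draw one of them, $P$, uniformly. Two distinct integers in $[0,2^{L+1})$ are then congruent modulo $P$ with probability at most $1/(4m)$.

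For fixed $P$ let
\[
f^P_j(i,b)=\bP[Z_j\equiv i\ (\mathrm{mod}\ P),\ Z_{j-1}-2Z_j=b]\ge f_j(i,b).
\]
In each component of the mixture, split the laws of $X$ and $Y$ according to the binary digit of weight $2^{j-1}$, and reduce $\lfloor X/2^j\rfloor$ and $\lfloor Y/2^j\rfloor$ modulo $P$. Four cyclic convolutions of length $P$ per component then give all values $f^P_j(i,b)$. With the FFT this takes time $\cO(mL\log(mL))$.

Fix $i\in C$ and a set $H$ attaining the minimum in $u_j$. With probability at least $3/4$, no element of $H\setminus\{i\}$ is congruent to $i$. The $f_j$-mass of the values outside $H\cup\{i\}$ that are congruent to $i$ has expectation at most $u_j/(4m)$, so it is at most $u_j/m$ with probability at least $3/4$. Hence $\sum_bf^P_j(i,b)\le f_j(i)+u_j/m$ with probability at least $1/2$.

Let $\tilde f_j(i,b)$ be the minimum of $f^P_j(i,b)$ over $\lceil\log_2(3m/\zeta)\rceil$ independent primes. A sum of minima is at most the minimum of the sums, so a union bound over $C$ proves \eqref{eq:success}.\qed

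\subsection{Proof of Lemma~\ref{lem:holder}}\label{app:holder}

For $0<r\le1$ put
\[
\Phi(r)=\max_s\sup_{x\in\bR}\,(1+|x|)^{\alpha/2}\,\eta^*_s([x-r,x+r]).
\]
This function is non-decreasing, and $\Phi(1)\le\max_s\bE_s(2+|G^*|)^{\alpha/2}<\infty$. Given the first $n$ transitions and rewards, $\gamma^{-n}(G^*-G_n)$ has law $\eta^*_{S^{(n)}}$. Let $U=|x-G_n|$, so that $1+|x|\le(1+|G_n|)(1+U)$. Then
\[
(1+|x|)^{\alpha/2}\,\eta^*_s([x-\gamma^nr,x+\gamma^nr])\le\Phi(r)\;\bE_s\Big[(1+|G_n|)^{\alpha/2}\Big(\frac{1+U}{1+\gamma^{-n}U}\Big)^{\alpha/2}\Big].
\]
The fraction is at most $1$, and it is at most $2\gamma^{n/2}$ if $U>\gamma^{n/2}$. By the Cauchy--Schwarz inequality, the square of the expectation is at most
\[
\bE_s\big[(1+|G_n|)^\alpha\big]\cdot\Big(\sup_x\bP_s\big[|x-G_n|\le\gamma^{n/2}\big]+(2\gamma^{n/2})^\alpha\Big).
\]
The first factor is bounded in $n$. The second tends to $0$: the limit $F_{\eta^*_s}$ is continuous, hence uniformly continuous, and the CDFs of $G_n$ converge to it uniformly. So there is an $n$ with $\Phi(\gamma^nr)\le\Phi(r)/2$ for all $r\le1$. Iterating gives $\Phi(r)\le2\Phi(1)r^\varrho$ with $\varrho=\log2/(n\log(1/\gamma))$, which implies the claim.\qed

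\end{document}
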